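\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}

\title{A short proof of a lower bound for linear programs with random costs,
with application to shortest paths and reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In order to choose inspection times for aging systems, Chr\'etien and Corset
gave a lower bound on the expected optimal value of a linear program with
independent nonnegative costs. Their proof, like that of the
Dyer--Frieze--McDiarmid inequality, conditions on the optimal basis. We give
a proof which treats one cost at a time: the optimal value dominates a
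weighted sum of truncated costs, and each truncation level is independent of
the cost it truncates. The argument extends to degenerate programs such as
the shortest path problem. The explicit bound for Weibull costs follows from
Jensen's inequality, with a better constant.
\end{abstract}

\section{Introduction and motivations}

A system which can wear out in several ways fails as soon as the fastest of
them has run its course. Its lifetime is thus the value of a random
minimization problem. We begin by recalling this model, which led to the
theorem of Chr\'etien and Corset \cite{CC}.

\subsection{Problem statement}

Take the degradation states as the nodes of a directed acyclic graph, and
give each arc a random transition time, typically with a Weibull law. The
lifetime $z$ is the distance from the new state to the failed state.
Inspections have to come before failure, so one wants to bound $\E[z]$ from
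below. Replacing the transition times by their means only bounds it from
above.

\subsection{Inspection times and linear programs}

The lower bound of \cite[Proposition 2.1 and Theorem 2.2]{CC} concerns a
general linear program with random costs $c_i$, a fixed feasible vector $x$
and a set $\cB$ of bases.\footnote{Numbering and comments refer to the arXiv
version of April 2015. We have not consulted the journal version.} The only
proof we know of is the original one. It estimates the expectation of $z$
given the optimal basis, through a second conditioning on the basic costs,
and then sums over all bases so that the unwanted terms cancel.

We prove instead the deterministic inequality
\begin{equation}\label{key}
z\ \ge\ \sum_i x_i\min(c_i,T_i),
\end{equation}
where the threshold $T_i$ depends only on the costs other than $c_i$. Each
term is then an integral in one variable. No conditioning on a basis and no
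cancellation are needed. This also settles a point left unproved in
\cite{CC}, where a sign condition is assumed only for the bases in $\cB$ but
is used for all the bases in the sum.

One convention must be made explicit. The proof in \cite{CC} treats the
events ``$B$ is optimal'' as a partition, that is, it takes the optimal basis
to be almost surely unique. If this convention is simply dropped, the bound
is false (Section \ref{ties}). We prove the theorem under this convention,
for every $\cB$ and with the original constant. It comes from a more general
proposition which allows ties and degeneracy.

Section 2 contains the whole proof. Section 3 deals with shortest paths,
where the optimal basis is often not unique. Section 4 derives the Weibull
bound of \cite{CC} without the incomplete gamma function, symmetrization or
Khintchine's inequality.

\section{Random linear programs}

Let $A\in\R^{m\times n}$ have rank $m$ and columns $a_1,\dots,a_n$, and let
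\begin{equation}\label{lp}
z=\min\{c^\top x:\ Ax=b,\ x\ge0\}.
\end{equation}
Throughout, the program is feasible and the costs $c_i$ are independent and
nonnegative, with finite means $\mu_i$.

A \emph{basis} is a set $B$ of $m$ indices whose columns form an invertible
matrix $A_B$. It is \emph{feasible} if $A_B^{-1}b\ge0$, and \emph{optimal} if
some minimizer in \eqref{lp} vanishes outside $B$. We write $p_B$ for the
probability that $B$ is optimal, and set
\[
y^B=y^B(c)=(A_B^\top)^{-1}c_B,\qquad E_B=\{A^\top y^B\le c\}.
\]
Thus $E_B$ is the event that $B$ passes the optimality test of the simplex
method. With $\alpha_{ji}=(A_B^{-1}a_i)_j$, we have
$a_i^\top y^B=\sum_{j\in B}\alpha_{ji}c_j$.

We use three textbook facts \cite[Chapters 2--4]{BT}. A linear function which
is bounded above on a nonempty polyhedron attains its maximum there. If
$A^\top y\le c$, then $z\ge b^\top y$ (weak duality); in particular, a
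feasible basis $B$ is optimal on $E_B$. Finally, for every $c\ge0$ some
feasible basis satisfies $E_B$ (termination of the simplex method).

The idea of pairing a random dual vector with a fixed feasible vector comes
from Karp's work on the assignment problem \cite{Karp}. Dyer, Frieze and
McDiarmid turned it into the following upper bound, of which
\cite[Chapter 4]{Steele} gives an account. We recall it only for comparison.

\begin{thm}[Dyer--Frieze--McDiarmid \cite{DFM}]
Let $0<\beta\le1$, and suppose that $\E[c_i\mid c_i\ge h]\ge\mu_i+\beta h$
whenever $h\ge0$ and $P(c_i\ge h)>0$. Then every feasible $x$ satisfies
$\E[z]\le\beta^{-1}\max_{|J|=m}\sum_{i\in J}\mu_ix_i$.
\end{thm}

The lower bound of \cite{CC} has two hypotheses. The first is that, for some
$\beta\ge1$ and all $i$,
\begin{equation}\label{aging}
\E[c_i\mid c_i\ge h]\le\mu_i+\beta h
\qquad\text{whenever } h\ge0 \text{ and } P(c_i\ge h)>0.
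\end{equation}
The second is a sign condition linking a deterministic feasible vector $x$ to
a set $\cB$ of bases:
\begin{equation}\label{sign}
a_i^\top y^B\ge0\ \text{ almost surely on } E_B,
\qquad\text{whenever } B\in\cB \text{ and } x_i>0.
\end{equation}
This is condition (5) of \cite{CC}, except that we require it only on
$E_B$.\footnote{Some formulas of \cite{CC} print $(A_B^\top)^{-1}A_{B^c}$ for
the matrix $A_B^{-1}A_{B^c}$ which is used in the proof there.}

Hypothesis \eqref{aging} enters only through the next lemma. For $\beta=1$,
this is the classical total time on test inequality for laws which are new
better than used in expectation; see \cite{Klefsjo}.

\begin{lem}\label{trunc}
Under \eqref{aging}, we have $\mu_iP(c_i\le s)\le\beta\,\E[\min(c_i,s)]$ for
all $s\in[0,\infty]$.
\end{lem}

\begin{proof}
The case $s=\infty$ is clear. Otherwise, multiply \eqref{aging} by
$P(c_i\ge h)$ and let $h\downarrow s$ to get
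$\E[c_i1_{c_i>s}]\le(\mu_i+\beta s)P(c_i>s)$. Subtracting both sides from
$\mu_i$ and rearranging,
\[
\mu_iP(c_i\le s)\le\E[c_i1_{c_i\le s}]+\beta sP(c_i>s)
\le\beta\,\E[\min(c_i,s)].\qedhere
\]
\end{proof}

\begin{defi}
A set $\cB$ of bases is \emph{coherent} if there is a vector $d$ such that
all entries of $A_B^{-1}d$ are positive for every $B\in\cB$.
\end{defi}

In a nondegenerate program, every set of feasible bases is coherent, with
$d=b$. The proof of the next proposition uses a threshold for each cost. This
device is borrowed from the isolating lemma of Mulmuley, Vazirani and
Vazirani \cite{MVV}.

\begin{prop}\label{main}
Assume \eqref{aging}. Let $\cB$ be coherent and let $x$ be a feasible vector
satisfying \eqref{sign}. Then
\begin{equation}\label{union}
\E[z]\ \ge\ \frac1\beta\sum_{i=1}^n\mu_ix_i\,
P\Big(\bigcup_{B\in\cB,\ B\ni i}E_B\Big).
\end{equation}
If the events $E_B$, $B\in\cB$, are almost surely disjoint, the right-hand
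side equals $\beta^{-1}\sum_{B\in\cB}P(E_B)\,\mu_B^\top x_B$.
\end{prop}

\begin{proof}
We may suppose that $\cB$ is nonempty. Put
\[
K(c)=\{y:\ A^\top y\le c,\ \text{ and } a_j^\top y\ge0
\text{ whenever } x_j>0\}.
\]
Let $F_i$ be the closed set of all $c\in\R_+^n$ such that $y^B(c)\in K(c)$
for some $B\in\cB$ containing $i$. Define
\[
T_i=\sup\{s\ge0:\ (c_1,\dots,c_{i-1},s,c_{i+1},\dots,c_n)\in F_i\},
\qquad\sup\emptyset=0.
\]
This is a function of the costs other than $c_i$. It is Borel, since each set
$\{T_i>r\}$, $r\ge0$, is the projection of a $\sigma$-compact set.

Fix $c$, and let $y$ maximize $d^\top y$ over $K(c)$. The maximum exists
because $0\in K(c)$ and $d$ is a nonnegative combination of columns of $A$.
We claim that
\[
a_i^\top y\ge\min(c_i,T_i)\qquad\text{whenever } x_i>0.
\]
If not, then $0\le a_i^\top y<T_i$, so replacing $c_i$ by some
$s>a_i^\top y$ gives a vector $c'\in F_i$. Take $B\in\cB$ containing $i$ with
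$y'=y^B(c')\in K(c')$. Then $A_B^\top y'=c'_B\ge A_B^\top y$, with strict
inequality in entry $i$. Taking the scalar product with the positive vector
$A_B^{-1}d$ gives $d^\top y'>d^\top y$. The only constraint of $K(c)$ which
$y'$ can violate is $a_i^\top y'\le c_i$, and that constraint is slack at
$y$. A short step from $y$ towards $y'$ therefore stays in $K(c)$ and
increases the objective, a contradiction.

By weak duality, $z\ge b^\top y=\sum_ix_i\,a_i^\top y$, so the claim proves
\eqref{key}. As $T_i$ is independent of $c_i$, Lemma \ref{trunc} gives
\[
\beta\,\E[z]\ \ge\ \sum_i\mu_ix_i\,P(c_i\le T_i)
\ \ge\ \sum_i\mu_ix_i\,P(c\in F_i).
\]
By \eqref{sign}, the event $\{c\in F_i\}$ is the union in \eqref{union}, up
to a null set. The last assertion follows by exchanging the sums over $i$
and $B$.
\end{proof}

We now deduce Proposition 2.1 and Theorem 2.2 of \cite{CC}. The usual
perturbation of $b$ \cite{Charnes} shows that coherence is automatic in their
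setting.

\begin{thm}[Chr\'etien--Corset]\label{mainth}
Suppose that \eqref{lp} has almost surely a unique optimal basis.

a. If $B$ is an infeasible basis, then $p_B=0$. If $B$ is feasible, then
\begin{equation}\label{prod}
p_B=P(E_B)=\E\Big[\prod_{i\notin B}
P\Big(c_i\ge\sum_{j\in B}\alpha_{ji}c_j\ \Big|\ c_B\Big)\Big].
\end{equation}

b. Assume \eqref{aging}. For every set $\cB$ of bases and every feasible $x$
satisfying \eqref{sign},
\begin{equation}\label{bound}
\E[z]\ \ge\ \frac1\beta\sum_{B\in\cB}p_B\,\mu_B^\top x_B .
\end{equation}
\end{thm}

\begin{proof}
Take $d=Aw$, where $w>0$ is close to a feasible vector and avoids finitely
many hyperplanes. Then no vector $A_B^{-1}d$ has a zero entry, and
$A_B^{-1}d$ has a negative entry whenever $B$ is infeasible. For each $c$,
the simplex method with right-hand side $d$ yields a basis $B$ satisfying
$A_B^{-1}d>0$ and $E_B$. This basis is feasible for \eqref{lp}, hence
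optimal, and almost surely it is the only optimal basis.

a. Optimal bases are feasible by definition. For feasible $B$, the event
$E_B$ implies that $B$ is optimal, and we have just seen that the converse
holds almost surely. The product formula expresses the independence of the
$c_i$, $i\notin B$, given $c_B$.

b. The bases of $\cB$ with $p_B>0$ satisfy $A_B^{-1}d>0$, and their events
$E_B$ are almost surely disjoint. Apply Proposition \ref{main} to them.
\end{proof}

\noindent\textbf{Remark.} In the case covered by the argument of \cite{CC},
almost surely exactly one of the events $E_B$, $B\in\cB$, occurs. One can
then dispense with $d$ and with the maximization. Remove from $F_i$ the null
set where several of these events occur, and take $y=y^B$ for the one which
occurs at $c$. If the claim failed, then $i\notin B$, so $E_B$ would still
hold at $c'$, together with the event of a basis containing $i$. Such $c'$
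have been removed.

\section{Random shortest paths}

\subsection{Linear programming formulation}

Let the degradation graph have nodes $0,\dots,m$, all reachable from the new
state $0$, and let $m$ be the failed state. Write $e_1,\dots,e_m$ for the
unit vectors of $\R^m$ and put $e_0=0$. Give the arc $(k,l)$ the column
$e_l-e_k$, and take $b=e_m$. Then \eqref{lp} is the shortest path problem
from $0$ to $m$. By an \emph{out-tree} we mean a spanning tree whose arcs all
point away from $0$.

\begin{prop}\label{trees}
Suppose that the arc costs have no atoms and satisfy \eqref{aging}. Let $\cB$
be any set of out-trees and let $x$ be a feasible flow satisfying
\eqref{sign}. Then
\[
\E[z]\ \ge\ \frac1\beta\sum_{B\in\cB}P(E_B)\,\mu_B^\top x_B,
\]
and $E_B$ is the event that $B$ is a tree of shortest paths from $0$.
\end{prop}

\begin{proof}
In an out-tree $B$, the columns along the path from $0$ to $l$ add up to
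$e_l$. Hence $B$ is a basis, $y^B_l$ is the length of this path, and
$d=e_1+\dots+e_m$ is a combination of all the columns of $B$ with positive
coefficients. So $\cB$ is coherent. The event $E_B$ reads
$y^B_l\le y^B_k+c_{(k,l)}$ for all arcs, with $y^B_0=0$. This means that all
the tree paths from $0$ are shortest. If two out-trees have this property,
then two distinct paths have the same length, which has probability zero.
Proposition \ref{main} now applies.
\end{proof}

\subsection{Ties between optimal bases}\label{ties}

Inequality \eqref{bound} can fail when several bases are optimal at once.
Take the arcs $(0,1)$, $(1,2)$ and $(0,2)$, numbered $1,2,3$. Let $c_1$ and
$c_2$ be uniform on $[3,4]$, and let $c_3$ be uniform on $[4,5]$. These laws
satisfy \eqref{aging} with $\beta=1$, and $z=c_3$. The bases $\{1,3\}$ and
$\{2,3\}$ are both always optimal. Their vectors $A^\top y^B$ are
\[
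(c_1,\ c_3-c_1,\ c_3)^\top\qquad\text{and}\qquad(c_3-c_2,\ c_2,\ c_3)^\top,
\]
and both lie between $0$ and $c$. Thus \eqref{sign} holds for this pair of
bases and $x=(1,1,0)^\top$. However, \eqref{bound} would read $9/2\ge7$.

\section{Application to reliability}

We now give $c_i$ the Weibull law $\mathcal W(\eta_i,\gamma_i)$, defined by
$P(c_i>s)=\exp(-(s/\eta_i)^{\gamma_i})$ for $s\ge0$. Its mean and variance
are
\[
\mu_i=\eta_i\,\Gamma(1+1/\gamma_i),\qquad
\sigma_i^2=\eta_i^2\,\Gamma(1+2/\gamma_i)-\mu_i^2 .
\]

\subsection{A property of the Weibull distribution}

The following fact and its proof are standard in reliability theory
\cite{BP}.

\begin{prop}\label{weib}
If $X$ has law $\mathcal W(\eta,\gamma)$ with $\gamma\ge1$, then
$\E[X\mid X\ge h]\le\E[X]+h$ for all $h\ge0$.
\end{prop}

\begin{proof}
Since $(h+s)^\gamma\ge h^\gamma+s^\gamma$, we have
$P(X-h>s\mid X\ge h)\le P(X>s)$. Integrate over $s\ge0$.
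\end{proof}

\subsection{The explicit lower bound}

\begin{thm}\label{explicit}
Let $c_i$ have law $\mathcal W(\eta_i,\gamma_i)$ with $1\le\gamma_i\le2$. For
a basis $B$ and $i\notin B$, put
\[
r_{B,i}=\Big(\sum_{j\in B}\alpha_{ji}^2\sigma_j^2
+\Big(\sum_{j\in B}\alpha_{ji}\mu_j\Big)^2\Big)^{1/2},
\qquad
q_B=1-\sum_{i\notin B}\Big(\frac{r_{B,i}}{\eta_i}\Big)^{\gamma_i}.
\]

a. Every basis satisfies $P(E_B)\ge q_B$.

b. Let $\cB$ be a set of feasible bases of a program whose optimal basis is
almost surely unique, or a set of out-trees in a shortest path problem. Then
every feasible $x$ satisfying \eqref{sign} gives
\[
\E[z]\ \ge\ \sum_{B\in\cB}q_B\,\mu_B^\top x_B .
\]
\end{thm}

\begin{proof}
a. For $i\notin B$, the variable $H_i=\sum_{j\in B}\alpha_{ji}c_j$ is
independent of $c_i$, and $\E[H_i^2]=r_{B,i}^2$. The inequality
$1-e^{-u}\le u$ and then Jensen's inequality give
\[
P(c_i<H_i)\le\E\big[(|H_i|/\eta_i)^{\gamma_i}\big]
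\le(r_{B,i}/\eta_i)^{\gamma_i}.
\]
The complement of $E_B$ is the union of the events $\{c_i<H_i\}$,
$i\notin B$.

b. By Proposition \ref{weib}, we may take $\beta=1$ in Theorem \ref{mainth}
or Proposition \ref{trees}. Then insert part a.
\end{proof}

This implies \cite[Theorem 4.1]{CC}, once a missing exponent is restored. The
computation there gives part a with $r_{B,i}$ replaced by the larger number
\[
N_i=4\sqrt e\,\Big(\sum_{j\in B}\alpha_{ji}^2\,\E[c_j^2]\Big)^{1/2}
+\Big|\sum_{j\in B}\alpha_{ji}\mu_j\Big|,
\]
but the statement prints $N_i/\eta_i^{\gamma_i}$ for
$(N_i/\eta_i)^{\gamma_i}$. The exponent is necessary. With the single
constraint $x_1+x_2=1$ and two costs of law $\mathcal W(\eta,2)$, each basis
has $p_B=1/2$, whereas the printed bound tends to $1$ as $\eta\to\infty$.

\section{Conclusion and perspectives}

The bound of Chr\'etien and Corset is obtained by integrating the
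deterministic inequality \eqref{key}, one cost at a time. Its most
restrictive hypothesis is the sign condition \eqref{sign}, which we used only
to identify the events $\{c\in F_i\}$. For a coherent set of bases, the
inequality $\beta\,\E[z]\ge\sum_i\mu_ix_iP(c\in F_i)$ holds for every
feasible $x$. Estimating these probabilities in large degradation graphs
would be a natural next step.

\end{document}
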